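# Doubly exponential value functions in two-state robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the value function of a robust partially observable Markov decision process (POMDP) can be when there are only two states and the uncertainty sets are polytopes. Without uncertainty, the number of its linear pieces is at most exponential in the horizon $N$. We construct one time-independent robust POMDP, with two states and three observations, that has $2^{2^{\Omega(N)}}$ pieces. Its uncertainty sets can be made arbitrarily small. The threshold is sharp: with two states, growth is at most singly exponential if there are only two observations, or if the uncertainty sets are given by intervals. We also prove that comparing the exact robust value at one belief with a rational number is EXPTIME-complete for a unary horizon. This holds with two states and three observations when the number of actions is part of the input. Both lower bounds concern exact solutions.

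## 1. Introduction

Planning in a POMDP rests on the fact that its finite-horizon value function is piecewise linear and convex (PWLC) in the belief (Smallwood & Sondik, 1973). Exact value iteration stores one α-vector per piece. With two states, the belief is a single number, and a backup multiplies the number of vectors by at most a constant.

Robust planning optimizes against the worst parameters in a given uncertainty set (Nilim & El Ghaoui, 2005). Osogami (2015) brought this criterion to POMDPs, proved that the robust value function is convex, and derived robust value iteration from the proof. When the uncertainty sets are polytopes, the function is again PWLC, and a backup at one belief requires only linear programs. One might therefore hope that robust value iteration costs about as much as the ordinary kind, at least for very few states.

Our first result is that it does not. We give a fixed model with two states and three observations whose value function needs doubly exponentially many α-vectors. No pruning rule or choice of belief points avoids this, because the bound is on the function itself.

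Our second result locates the boundary. For two states, one backup turns $M$ vectors into $O(M^{\max\{1,|\mathcal Z|-1\}})$ vectors, where $\mathcal Z$ is the set of observations. The bound improves to $O(M)$ for interval sets, including the sets in Osogami's linear program (9).

Our third result rules out other representations as a route to polynomial time. Exact evaluation at a single belief is EXPTIME-complete for a unary horizon, even with two states and three observations, if the number of actions may grow. Without uncertainty, the problem is in PSPACE for any number of states (Papadimitriou & Tsitsiklis, 1987).

Section 2 states the theorems. Section 3 explains the mechanism behind the lower bounds: $O(n)$ robust backups can iterate a piecewise linear map $2^n$ times. Section 4 discusses earlier work, and the appendices contain the remaining proofs.

## 2. Limits of robust value iteration

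Let $\mathcal S,\mathcal A,\mathcal Z$ be finite sets of states, actions and observations. Let $r(s,a)$ be the reward and $0<\gamma\le1$ the discount rate. The distribution $p(t,z|s)$ of the next state and the observation lies in a polytope $\mathcal P^a_s$. None of these data depend on time.

We write $V_m$ for the robust value function with $m$ steps *remaining*, extended homogeneously to unnormalized beliefs. Thus $V_0=0$ and $V_{m+1}=\max_aQ^a_{m+1}$, where

$$
Q^a_{m+1}(\mathbf b)=\min_{p(\cdot,\cdot|s)\in\mathcal P^a_s,\ s\in\mathcal S}\Big[\sum_s\mathbf b(s)r(s,a)+\gamma\sum_zV_m(\mathbf b_z)\Big],\qquad
\mathbf b_z(t)=\sum_s\mathbf b(s)p(t,z|s).\tag{1}
$$

Let $\Lambda_m$ be the smallest set with $V_m(\mathbf b)=\max_{\alpha\in\Lambda_m}\mathbf b\cdot\alpha$. Osogami (2015, equation (26)) shows that

$$
Q^a_{m+1}(\mathbf b)=\max_{\alpha\in(\operatorname{conv}\Lambda_m)^{\mathcal Z}}\mathbf b\cdot F^a(\alpha),\qquad
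F^a(\alpha)(s)=r(s,a)+\gamma\min_{p\in\mathcal P^a_s}\sum_{t,z}p(t,z)\,\alpha_z(t).\tag{2}
$$

Since $F^a$ is piecewise linear, every $\Lambda_m$ is finite. A vector whose linear function lies below $V_m$ is dominated by a member of $\operatorname{conv}\Lambda_m$, by the minimax theorem. As $F^a$ is monotone, each $\alpha_z$ in (2) may equally range over all such vectors.

With two states and no uncertainty, $|\Lambda_{m+1}|\le|\mathcal A||\mathcal Z||\Lambda_m|$, because adding functions of one variable only merges their breakpoints. Uncertainty destroys this bound.

**Theorem 1.** *For every rational $\gamma\in(0,1]$ and every $\Delta>0$, there is a robust POMDP with rational data, two states and three observations such that*

$$
|\Lambda_N|>2^{2^{\lfloor (N-1)/45\rfloor}}\qquad\text{for all }N\ge1.
$$

*Each uncertainty set has at most four vertices and $\ell_\infty$-diameter at most $\Delta$.*

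The proof is in Appendix B. Robust point-based value iteration keeps one vector per belief point, so it needs at least this many points to represent $V_N$ exactly.

Call a polytope of distributions *ordinal* if, for each ordering of $\mathcal S\times\mathcal Z$, one of its points minimizes $\sum p(t,z)\alpha_z(t)$ for every $\alpha$ that is nondecreasing in that ordering. A set given by an interval for each probability is ordinal: start from the lower bounds and fill in the remaining mass in order. An $\ell_1$-ball in the simplex is also ordinal: move mass from the last entries to the first.

**Theorem 2.** *For each robust POMDP with two states and polytopic uncertainty sets, there is a constant $C$ such that*

$$
|\Lambda_{m+1}|\le C\,|\Lambda_m|^{\max\{1,|\mathcal Z|-1\}}\qquad\text{for all }m.
$$

*If all the sets are ordinal, the exponent can be replaced by $1$.*

We prove this in Appendix C. With two states, growth is therefore never more than doubly exponential, and reaching that rate requires at least three observations and a set that is not ordinal.

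**Theorem 3.** *Fix a rational $\gamma\in(0,1]$. Given a rational robust POMDP with polytopic uncertainty sets, a unary horizon $N$, and rational $\mathbf b$ and $\theta$, it is EXPTIME-complete to decide whether $V_N(\mathbf b)>\theta$. Hardness holds with two states, three observations, and at most four vertices per uncertainty set.*

The proof is in Appendix D. By the time hierarchy theorem, this problem has no polynomial-time algorithm.

Interval sets do not help once more states are allowed. To see this, take $\gamma=1$ and split each step in two. First, action $a$ in state $s$ pays $r(s,a)$, emits a fixed observation, and moves to a new state $(s,a,k)$ with probability in $[0,1]$, where $k$ indexes the vertices of $\mathcal P^a_s$. From there, every action pays zero and follows vertex $k$. By (1), the new $V_{2m}$ equals the old $V_m$ on beliefs over the original states. Doubly exponential growth and EXPTIME-hardness thus both carry over.

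## 3. Computing with robust backups

We store several convex functions in disjoint parts of one value function and let the backups operate on them.

### 3.1. Programs over convex functions

A *program* has finitely many registers. Each holds a PWLC function on an interval $[-h,h]$ with $0<h\le1$. The initial functions have rational breakpoints and values. Three registers always hold $0$, $\mathrm{id}$ and $-\mathrm{id}$ on $[-1,1]$. A finite list of instructions, of the following kinds, is executed cyclically.

- **Sum.** $f\leftarrow cA+c'B$ on the intersection of the domains, for fixed rationals $c,c'\in[0,1]$.
- **Composition.** $f\leftarrow A+C\circ(B-A)$. Here $A$ and $B$ must have the same domain, $B-A$ must take values in the domain of $C$, and the slopes of $C$ must lie in $[0,3/4]$.
- **Rescaling.** $f\leftarrow C(\cdot/\nu)$, on $\nu$ times the domain of $C$. The number $\nu\in(0,1]$ is supplied by a register that currently holds $-\nu\,\mathrm{id}$ on $[-1,1]$. The slopes of $C$ must lie in $[0,3\nu/4]$.

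A composition is a maximum of functions $(1-c)A+cB+\text{const}$ with $c\in[0,3/4]$. It is therefore convex, and its slopes are convex combinations of slopes of $A$ and $B$.

A run is *legal* while these requirements hold and every stored function is $1$-Lipschitz with values in $[-1,1]$. A sum takes one *tick*, and the other instructions take five. An instruction overwrites its target at its last tick.

**Lemma 1.** *Fix rationals $\gamma\in(0,1]$ and $\mu\in(0,1/2]$. From a program one can construct, in polynomial time, a rational robust POMDP with two states and three observations, whose uncertainty sets have at most four vertices and diameter at most $2\mu$. Suppose the run is legal for $m-1$ ticks, after which a register holds $f$. Then:*

*(a) $V_m$ has more linear pieces than $f$.*

*(b) If $f$ is constant, then $V_m(\mathbf b)=k_0-k_1f$. Here $\mathbf b$, $k_0$ and $k_1>0$ are rational and computable in time polynomial in $m$ and the size of the program.*

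Appendix A proves the lemma. The three observations let a backup read the three operands of an instruction.

### 3.2. Doubling the number of iterations

Let $G:[-1,1]\to[-1,1]$ and $P:[-1,1]\to[-1/4,1/4]$ be continuous and piecewise linear, and let $0<\nu\le1/4$. Call $(P,G,\nu)$ *admissible* if both $P\pm\nu G/2$ are convex with slopes in $[-1/4,1/4]$. With $G^k$ denoting the $k$-th iterate, put

$$
P_T=\sum_{k=0}^{T-1}\nu^k\,P\circ G^k,\qquad
A_T=P_T-\tfrac12\nu^TG^T,\qquad
B_T=P_T+\tfrac12\nu^TG^T.\tag{3}
$$

**Lemma 2.** *There is a fixed list of instructions, taking 45 ticks, that legally replaces $(A_T,B_T,P_T,\pm\nu^T\mathrm{id})$ by $(A_{2T},B_{2T},P_{2T},\pm\nu^{2T}\mathrm{id})$, for every admissible triple and every power of two $T$.*

*Proof.* By (3), $|A_T|,|B_T|\le1/3+1/8<1/2$. Assume inductively that both are convex with slopes in $[-1/4,1/4]$. For each $H\in\{A_T,B_T\}$, execute

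$$
C\leftarrow H+\tfrac12\mathrm{id},\qquad
C\leftarrow 0+(\nu^T\mathrm{id})\circ(C-0),\qquad
C\leftarrow C(\cdot/\nu^T),\qquad
H'\leftarrow A_T+C\circ(B_T-A_T).
$$

The first $C$ has values in $[-1,1]$ and slopes in $[1/4,3/4]$. The third has the same slopes, and its domain $[-\nu^T,\nu^T]$ contains the range of $B_T-A_T=\nu^TG^T$. All four instructions are thus legal, and the slopes of $H'$ remain in $[-1/4,1/4]$.

We obtain $H'=P_T+\nu^TH\circ G^T$, which is $A_{2T}$ or $B_{2T}$. Two compositions with $\nu^T\mathrm{id}$ give $-\nu^{2T}\mathrm{id}$ and then $\nu^{2T}\mathrm{id}$. Finally, copy $A_{2T}$ and $B_{2T}$ into place and average them to get $P_{2T}$. The list has five sums and eight other instructions. ∎

## 4. Related work and conclusion

Bovy et al. (2024) give game semantics for robust POMDPs. Latha et al. (2026) prove an equivalence with partially observable games and carry lower bounds over from POMDPs. To our knowledge, the best previous lower bound for the problem in Theorem 3 was the PSPACE-hardness inherited from POMDPs with unboundedly many states. When the adversary chooses one of finitely many models once, the finite-horizon problem is PSPACE-complete (Brice et al., 2026). Theorem 3 separates that setting from (1) unless PSPACE equals EXPTIME. Its upper bound is a standard linear program over histories, as in Koller et al. (1994).

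The closest hardness result is that of Balaji et al. (2019), who prove that finding an optimal first action in an MDP is EXPTIME-complete. Runtime thresholds for linear constraint loops over the reals are also EXPTIME-complete (arXiv:2612.20477). Both results use a binary time bound and several numerical coordinates. Here the horizon is unary, and each step passes on only a convex function of one variable.

Several of our ingredients are classical. The composition instruction follows the idea by which Hartman (1959) composes differences of convex functions. Amenta & Ziegler (1999) multiply the numbers of vertices in planar shadows of polytopes through deformed products. The sums (3) are of Takagi type, and Yarotsky (2017) uses their relation to the parabola. Encoding a tape in the digits of a real number is standard (Koiran et al., 1994). Our contribution is to realize these operations, including multiplication by doubly exponentially small numbers, in a time-independent model with two states.

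Our results leave approximate methods untouched, since the features that carry the computation are extremely small. They show that the convexity established by Osogami (2015) does not bring with it the size bound of ordinary two-state POMDPs. We have not minimized the number of actions, and the complexity of exact evaluation with two states and interval sets is left open.

## A. Proof of Lemma 1

Set $L=50$ and $\delta=\mu/50$.

### A.1. A common form for all ticks

We expand each composition or rescaling into five ticks, using fresh registers. Three sums first prepare

$$
(f_1,f_2,f_3)=
\begin{cases}
\big(A,\ B-\mathrm{id},\ \frac{\mu}{1-\mu}C\big)&\text{for a composition},\\[2pt]
\big(0,\ (1-\nu)\,\mathrm{id},\ \frac{\mu}{1-\mu}C\big)&\text{for a rescaling}.
\end{cases}
$$

A *gate* then produces $50f$, and a final sum divides by $50$. At every tick, each register that is not overwritten is copied by a sum. All stored functions are now $L$-Lipschitz and bounded by $L$ in absolute value.

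For a sum, take $(f_1,f_2,f_3)=(0,A,B)$ and define

$$
E=(1-\delta c-\delta c')f_1(x_1)+\delta c\big(f_2(x_2)+L|x_2-x_1|\big)+\delta c'\big(f_3(x_3)+L|x_3-x_1|\big).
$$

For a gate, let $e=1$ for a composition and $e=3$ for a rescaling, and define

$$
E=\mu f_1(x_1)+(1-\mu)f_3(x_3)+\tfrac{3\mu}{4}\max\big\{0,\ f_2(x_2)-f_1(x_1)+L|x_2-x_e|+x_1-x_3\big\}.
$$

Extend $f_1,f_2,f_3$ to finite convex functions on $\mathbb R$ *in any way*. We claim that the output of the tick, on its domain, is

$$
x_1\mapsto\delta^{-1}\min_{x_2,x_3\in\mathbb R}E.\tag{4}
$$

The reason is that a convex extension lies above every line containing a piece of the original function. For a sum, it follows that $x_2=x_3=x_1$ is optimal.

For a composition, $x_2=x_1$ is optimal. With $v=B(x_1)-A(x_1)$, this leaves

$$
E/\mu=A(x_1)+C(x_3)+\tfrac34\max\{0,v-x_3\}.
$$

The slope condition on $C$ makes $x_3=v$ optimal.

For a rescaling, $f_2(x_2)+L|x_2-x_3|\ge(1-\nu)x_3$. With $v=x_1/\nu$, we get

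$$
E/\mu\ge C(x_3)+\tfrac{3\nu}4\max\{0,v-x_3\}\ge C(v),
$$

with equality at $x_2=x_3=v$. Since $\mu/\delta=50$, the claim follows.

Expanding the absolute values and the maximum gives

$$
E=\max_{(\pi,\zeta)\in K}\ \sum_{z=1}^3\big(\pi_zf_z(x_z)-\zeta_zx_z\big),
$$

where $K$ is a polytope with at most four vertices. The formulas for $E$ show that:

- **(K1)** On $K$, $\pi$ is a probability vector with $\pi_1\ge\mu/4$. Also $\sum_z\zeta_z=0$ and $|\zeta_z|\le6L\pi_z$.
- **(K2)** Some point of $K$ has $\zeta=0$.
- **(K3)** For a sum, $\pi$ is constant on $K$. For a gate, $\pi_1+\pi_2$ is constant.

### A.2. The model

Let $d$ be the number of ticks in a cycle. An *index* $i$ is a register together with a position modulo $d$. It is *active at $m$* if its position is $m-1$ modulo $d$, and its *content* is then that of its register after $m-1$ ticks. The update that produces $i$ has a polytope $K_i$ and reads indices $j_1,j_2,j_3$ at the preceding position.

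Choose distinct rationals $\sigma_i$ with $1/4\le|\sigma_i|\le1/2$, such that $\sigma_{j_2}=-\sigma_{j_1}$ for each gate. This is possible on a grid of polynomial size, because each position is read by at most one gate. Let $0<D\le1/4$ be a lower bound on their pairwise distances. By (K3),

$$
k_i=\tfrac12\sum_z\pi_z\sigma_{j_z}^2\ \ge\ \tfrac1{32}
$$

is constant on $K_i$. Put

$$
\varepsilon=\frac{\gamma\mu D^2}{100L},\qquad
\tau_m=\varepsilon(\gamma\delta)^{m-1},\qquad
h_m=-\frac{\gamma^m}{64}.
$$

The states are $\pm1$, and the observations are $1,2,3$. We identify a belief with $u=\mathbf b(1)-\mathbf b(-1)\in[-1,1]$ and an α-vector with an affine function of $u$. For each $i$ and $m$, every α-vector can be written uniquely as

$$
\alpha^m_i[x,y](u)=h_m+\sigma_iu-\tfrac12\sigma_i^2+\tau_m\big(\sigma_i(u-\sigma_i)x-\varepsilon y\big),\qquad (x,y)\in\mathbb R^2.\tag{5}
$$

There is one *regular action* for each index $i$. Its reward is

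$$
r(s,i)=\sigma_is-\tfrac12\sigma_i^2-\gamma k_i-\gamma\delta\sigma_i(s-\sigma_i).
$$

Its uncertainty set $\mathcal P^i_s$ consists of the following distributions, for $(\pi,\zeta)\in K_i$:

$$
p(t,z|s)=\frac{\pi_z+t\beta_z(s)}2,\qquad
\beta_z(s)=\pi_z\sigma_{j_z}+\frac{\varepsilon\zeta_z+\mathbf 1_{z=1}\,\delta\sigma_i(s-\sigma_i)}{\sigma_{j_z}}.\tag{6}
$$

These are distributions, since (K1) gives $|\beta_z|\le\pi_z/2+24L\varepsilon\pi_z+3\delta\mathbf 1_{z=1}\le\pi_z$. Each $\pi_z$ varies by at most $3\mu/4$ on $K_i$, so the diameter is at most $\mu+24L\varepsilon\le2\mu$.

There are also *seed actions*. For each index $i$ active at $1$, with initial content $f$, and each breakpoint or endpoint $x$ of $f$, one seed has reward vector $\alpha^1_i[x,f(x)]$. A seed moves to a uniformly random state and emits observation $1$, with no uncertainty. The whole construction takes polynomial time.

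### A.3. Each action is competitive only near its own belief

Let $U_m(u)=h_m+u^2/2$. We show by induction that $V_m\le U_m+\varepsilon$, together with these bounds:

| Action $a$ | Bound on $Q^a_1(u)-U_1(u)$ | Bound on $Q^a_m(u)-U_m(u)$ for $m\ge2$ |
|---|---|---|
| seed of $i$ | $\varepsilon-(u-\sigma_i)^2/2$ | $2\varepsilon-\gamma/64$ |
| regular action $i$ | $-\gamma/128$ | $\varepsilon-(u-\sigma_i)^2/4$ |

For a seed, the first entry follows from (5). The second follows by adding $\gamma V_{m-1}(0)\le h_m+\varepsilon$ to its reward.

For a regular action at $m=1$, the difference equals

$$
-\tfrac12(u-\sigma_i)^2-\gamma\delta\sigma_i(u-\sigma_i)-\gamma k_i+\tfrac{\gamma}{64}
\ \le\ \tfrac{\gamma^2\delta^2}{8}-\tfrac{\gamma}{64}\ \le\ -\tfrac\gamma{128}.
$$

For $m\ge2$, use in (1) the same point with $\zeta=0$ in both states. Observation $z$ then has probability $\pi_z$ and posterior $\beta_z(u)/\pi_z$. Omitting terms with $\pi_z=0$, we have

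$$
\sum_z\frac{\beta_z(u)^2}{2\pi_z}
=k_i+\delta\sigma_i(u-\sigma_i)+\frac{\delta^2\sigma_i^2}{2\pi_1\sigma_{j_1}^2}(u-\sigma_i)^2.
$$

The last coefficient is at most $8\delta^2/\mu\le1/4$. Applying $V_{m-1}\le U_{m-1}+\varepsilon$ and adding the reward gives the remaining entry. All entries are at most $\varepsilon$, which closes the induction.

### A.4. The backups execute the program

The set of $(x,y)$ with $\alpha^m_i[x,y]\le V_m$ on $[-1,1]$ is the epigraph of a finite convex function $\hat f^m_i$ on $\mathbb R$. We prove by induction on $m$ that, for active $i$, this function extends the content $f$ of $i$.

Let $m\ge2$, and take $\alpha_z=\alpha^{m-1}_{j_z}[x_z,y_z]$. From (5), (6) and $\sum\zeta_z=0$,

$$
\sum_{t,z}p(t,z|s)\alpha_z(t)
=h_{m-1}+k_i+\delta\sigma_i(s-\sigma_i)(1+\tau_{m-1}x_1)-\varepsilon\tau_{m-1}\sum_z(\pi_zy_z-\zeta_zx_z).
$$

Hence

$$
F^i(\alpha)=\alpha^m_i\Big[x_1,\ \delta^{-1}\max_{(\pi,\zeta)\in K_i}\sum_z(\pi_zy_z-\zeta_zx_z)\Big].
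$$

By (2), $Q^i_m=\sup_{x\in\mathbb R}\alpha^m_i[x,g(x)]$, where $g$ is the function (4), with an infimum, formed from the $\hat f^{m-1}_{j_z}$. The function $g$ is convex because $E$ is jointly convex. It extends $f$ by the induction hypothesis and Section A.1.

For $m=1$, use in place of $Q^i_m$ the maximum over the seeds of $i$. This is the maximum of $\alpha^1_i[x,f(x)]$ over the domain of $f$.

In both cases $\alpha^m_i[x,f(x)]\le V_m$ for every $x$ in the domain of $f$. Now take a piece of $f$ with slope $c$, and let $u_c=\sigma_i+\varepsilon c/\sigma_i$. Then $|u_c-\sigma_i|\le4L\varepsilon\le D/2$, and

$$
\alpha^m_i[x,y](u_c)=U_m(u_c)-\tfrac12(u_c-\sigma_i)^2+\varepsilon\tau_m(cx-y).
$$

By convexity, the supremum over $x$ at $u_c$ is attained at every point of this piece. Comparing with $x=0$ shows that it is at least $U_m(u_c)-2L\varepsilon$.

By the table, every other action has value at $u_c$ at most

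$$
U_m(u_c)+\max\{\varepsilon-D^2/16,\ 2\varepsilon-\gamma/64,\ -\gamma/128\}\ \le\ U_m(u_c)-2L\varepsilon.
$$

Thus $\alpha^m_i[x,f(x)]$ touches $V_m$ at $u_c$ for every $x$ in the piece. So $\hat f^m_i(x)=f(x)$ there, which completes the induction.

These touching lines have different slopes for different $x$. Hence $V_m$ has a kink at $u_c\in(-1,1)$ for each slope $c$ of $f$, proving (a). If $f$ is constant, then $V_m(\sigma_i)=h_m+\sigma_i^2/2-\varepsilon\tau_mf$, proving (b). ∎

## B. Proof of Theorem 1

Take $P(x)=|x|/8$, $G(x)=2|x|-1$ and $\nu=1/16$. The functions $P\mp\nu G/2$ are $|x|/16+1/32$ and $3|x|/16-1/32$, so the triple is admissible. Run the list of Lemma 2 cyclically from $T=1$. After $N-1$ ticks, a register holds $P_T$ with $T=2^{\lfloor(N-1)/45\rfloor}$.

Let $e_k$ be the sign of $G^k(x)$. Both branches of $G$ map onto $[-1,1]$, so every sequence $(e_0,\dots,e_{T-1})\in\{\pm1\}^T$ occurs on an open interval. On that interval,

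$$
P_T'(x)=\frac18\sum_{k=0}^{T-1}8^{-k}e_0e_1\cdots e_k.
$$

These $2^T$ slopes are distinct. Lemma 1(a), with $2\mu\le\Delta$, gives the theorem. ∎

## C. Proof of Theorem 2

Let $M=|\Lambda_m|$, $Z=|\mathcal Z|$ and $X=\operatorname{conv}\Lambda_m\subset\mathbb R^2$. Implicit constants depend only on the model. It suffices to count the pieces of one $Q^a_{m+1}$. If $\mathbf b$ is interior to a piece, then the vector of that piece is $F^a(\alpha^\star)$ for any maximizer $\alpha^\star$ in (2). We may choose $\mathbf b$ outside any given finite set. We use the fact that the number of vertices of a Minkowski sum of planar polygons is at most the sum of their numbers of vertices.

**General polytopes.** Consider the $O(1)$ hyperplanes $(p-p')\cdot\alpha=0$ in $\mathbb R^{2Z}$, where $p\ne p'$ are vertices of the same $\mathcal P^a_s$. The map $F^a$ is affine on each closed cell of their arrangement.

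Suppose $\alpha^\star$ lies on one of these hyperplanes. The arrangement divides the intersection of that hyperplane with $X^Z$ into $O(1)$ polytopes, each of dimension at most $2Z-1$ and with $O(M)$ facets. A vertex of one of them is also a maximizer. By the upper bound theorem (McMullen, 1970), a polytope of fixed dimension $k$ with $O(M)$ facets has $O(M^{\lfloor k/2\rfloor})$ vertices. This case contributes $O(M^{Z-1})$ vectors.

Otherwise, $F^a$ agrees near $\alpha^\star$ with one of $O(1)$ affine maps $\tilde F$. A local maximum of a linear function on a convex set is global, so $F^a(\alpha^\star)$ maximizes $\mathbf b$ over $\tilde F(X^Z)$. This set is a Minkowski sum of $Z$ affine images of $X$ and has $O(M)$ vertices. For all but finitely many $\mathbf b$, its maximizer is a vertex. This case contributes $O(M)$ vectors.

**Ordinal polytopes.** Let $\Gamma$ be the polygonal path through $\Lambda_m$ in order of the first coordinate. Since $\Lambda_m$ is minimal, both coordinates are strictly monotone along $\Gamma$. Every point of $X$ is dominated by a point of $\Gamma$, so we may take $\alpha^\star\in\Gamma^Z$.

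Fix the ordering of the $2Z$ coordinates of $\alpha^\star$, including which are tied. There are $O(1)$ possibilities. Let $Y$ be the subspace defined by the ties. Near $\alpha^\star$ in $Y$, the map $F^a$ agrees with an affine map $\tilde F$ determined by the ordering. Therefore $\alpha^\star$ maximizes $\mathbf b\cdot\tilde F$ on $X^Z\cap Y$, and in particular on $\Gamma^Z\cap Y$.

Join two observations if a tie involves both. Then $\Gamma^Z\cap Y$ is a product over the connected components of this graph. Within a component, the ties along a spanning tree make every $\alpha_z$ a monotone function of one of them. Their solutions form a path on which each $\alpha_z$ passes each vertex of $\Gamma$ at most once, so the path has $O(M)$ segments. The other ties cut each segment to a segment, a point or the empty set.

The convex hull of $\tilde F(\Gamma^Z\cap Y)$ is thus a Minkowski sum of at most $Z$ polygons with $O(M)$ vertices each. For all but finitely many $\mathbf b$, the vector $F^a(\alpha^\star)$ is one of its $O(M)$ vertices. ∎

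## D. Proof of Theorem 3

**Membership.** By (1), $v\ge V_{m+1}(\mathbf b)$ holds exactly when, for each $a$, there are $y_{a,s}\in\mathbf b(s)\mathcal P^a_s$ and numbers $v_{a,z}$ with

$$
v\ge\sum_s\mathbf b(s)r(s,a)+\gamma\sum_zv_{a,z},\qquad
v_{a,z}\ge V_m\Big(\sum_sy_{a,s}(\cdot,z)\Big).
$$

The condition on $y_{a,s}$ is linear, whether the polytope is given by vertices or by inequalities. Unfolding the recursion expresses $V_N(\mathbf b)$ as a linear program with $(|\mathcal A||\mathcal Z|)^N$ times polynomially many variables and constraints.

**A shift register.** Fix a deterministic one-tape machine for an EXPTIME-complete language that never moves left of cell $1$. Record its state in the scanned cell. One step then applies a local rule $\phi$ to each triple of adjacent cells, over an alphabet $\{0,\dots,g-1\}$ with blank $0$. Arrange that an accepting run ends by erasing everything, including the head, while a rejecting run ends in a stationary nonblank configuration.

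Given an input, choose $k\ge2$, polynomial in its length, so that the input and the run stay within cells $1,\dots,2^k-1$ and the run ends within $2^k$ steps. Let $W=2^k+1$. Put $d_{-1}=d_0=0$, let $d_1,\dots,d_W$ be the initial tape, and define

$$
d_{n+W}=\phi(d_{n-2},d_{n-1},d_n),\qquad n\ge1.
$$

Cells $0$ and $W$ stay blank. Hence successive blocks of length $W+1$, starting at $d_0$, are the successive configurations on cells $0,\dots,W$. For $T=2^{2k+2}$, the symbols $d_{T-1},\dots,d_{T+W}$ are all blank exactly when the machine accepts.

Let $\chi(d,d')=(dg+d')/(4g^2)$ and $\psi(d)=d/(4g^3)$. For a small rational $0<\lambda\le1/2$, fixed below, put $\nu=\lambda^2$ and

$$
x_n=\chi(d_{n-1},d_n)+\sum_{l=1}^W\lambda^{l-1}\psi(d_{n+l}).
$$

The number $x_0$ has polynomial bit length, and $x_T=0$ exactly when the machine accepts.

**An admissible triple.** Each triple of symbols $(d,d',d'')$ determines a distinct number $c=\chi(d,d')+\psi(d'')\in[0,1/4)$. For small $\lambda$, the intervals $I_c=[c,c+\lambda/2]$ are disjoint. For $i,j\in\{0,1\}$, define on $I_c$

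$$
G_i(x)=\frac{x-c}{\lambda}+\chi(d',d'')+i\,\psi\big(\phi(d,d',d'')\big),\qquad
P_{ij}(x)=\frac{x^2-\nu G_i(x)G_j(x)}8.
$$

The quadratic terms cancel, so $P_{ij}$ is affine on $I_c$. Set $G_i(\pm1)=0$ and $P_{ij}(\pm1)=1/8$, and interpolate linearly across all gaps. Then $0\le G_i\le1$ and $|P_{ij}|\le1/8$.

Let $A_{ij}$ and $B_{ij}$ be $P_{ij}\mp\nu(G_i+G_j)/4$, respectively. On $I_c$, each has slope $c/4+O(\lambda)$ and values $c^2/8+O(\lambda)$. On the gap between consecutive numbers $c<c'$, counting $\pm1$ among them, each has slope $(c+c')/8+O(\lambda)$. The limiting slopes are strictly increasing and lie in $(-1/4,1/4)$. We can therefore fix $\lambda$, depending only on the machine, so that all $A_{ij}$ and $B_{ij}$ are convex with slopes in $[-1/4,1/4]$.

Let $\eta=\lambda^{W-1}=\lambda^{2^k}$ and $(\omega_0,\omega_1)=(1-\eta,\eta)$. Define

$$
G=\sum_i\omega_iG_i,\qquad P=\sum_{i,j}\omega_i\omega_jP_{ij}.
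$$

Then $P\mp\nu G/2$ equal $\sum\omega_i\omega_jA_{ij}$ and $\sum\omega_i\omega_jB_{ij}$, so $(P,G,\nu)$ is admissible.

The point $x_n$ lies in the interval $I_c$ of the triple $(d_{n-1},d_n,d_{n+1})$, and substitution gives $G(x_n)=x_{n+1}$. On each $I_c$ we have $P(x)=(x^2-\nu G(x)^2)/8$. The sum (3) therefore telescopes:

$$
P_T(x_0)=\frac{x_0^2-\nu^Tx_T^2}{8}.\tag{7}
$$

**The program.** Start with registers holding the $A_{ij}$, the $B_{ij}$, $\lambda\,\mathrm{id}$, $\pm\nu\,\mathrm{id}$ and the constant $x_0$, all on $[-1,1]$.

1. Compute $\eta\,\mathrm{id}$ by $k$ self-compositions of $\lambda\,\mathrm{id}$.
2. Compute $P\mp\nu G/2$, each by three compositions of the form $H+(\eta\,\mathrm{id})\circ(H'-H)=\omega_0H+\omega_1H'$. Average them to get $P$.
3. Apply Lemma 2 a total of $2k+2$ times to obtain $P_T$.
4. Compose $P_T+\mathrm{id}/2$ with the constant $x_0$. The result is the constant $f=P_T(x_0)+x_0/2$.

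This program has polynomial size, and its first pass is legal and takes $N-1=O(k)$ ticks. Apply Lemma 1(b), and set $\theta=k_0-k_1(x_0^2/8+x_0/2)$. By (7),

$$
V_N(\mathbf b)-\theta=k_1\nu^Tx_T^2/8,
$$

which is positive exactly when the machine rejects. Since EXPTIME is closed under complement, the problem is EXPTIME-hard. ∎

## References

Amenta, N. and Ziegler, G. M. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., and Shirmohammadi, M. On the complexity of value iteration. In *ICALP*, 2019.

Bovy, E. M., Suilen, M., Junges, S., and Jansen, N. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. In *IJCAI*, 2024.

Brice, L., Cano, F., Chatterjee, K., Henzinger, T. A., and Muroya, S. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537, 2026.

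Hartman, P. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.

Koiran, P., Cosnard, M., and Garzon, M. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

Koller, D., Megiddo, N., and von Stengel, B. Fast algorithms for finding randomized strategies in game trees. In *STOC*, 1994.

Latha, D., Reji, D., Žikelić, Đ., and Krishna, S. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568, 2026.

McMullen, P. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

*On the termination of linear constraint loops.* arXiv:2612.20477, 2026.

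Osogami, T. Robust partially observable Markov decision process. In *ICML*, 2015.

Papadimitriou, C. H. and Tsitsiklis, J. N. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

Smallwood, R. D. and Sondik, E. J. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
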